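# Kernel PCA with optimal accuracy at the cost of the Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström kernel PCA reads $m$ columns of the $n\times n$ kernel matrix. In the worst case its principal values and its reconstruction error both differ from those of full kernel PCA by order $1/m$, however the columns are chosen. We determine how much accuracy the same budget can buy. A debiased method that reads the same $m$ random columns, in the same $O(nm^2)$ time, reduces the two errors to order $m^{-3/2}$ and $m^{-3}$. If the $nm$ kernel evaluations may be placed anywhere, they fall to order $1/(m\sqrt n)$ and $1/(m^2n)$. For a fixed PCA dimension and eigengap, all four rates are optimal among adaptive algorithms. For columns we also find the optimal rates under polynomial eigenvalue decay and, up to logarithms, the dependence on the dimension, the eigenvalues and the gap. The upper bounds hold for every bounded kernel and every dataset, with centring in feature space.

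**Keywords:** Kernel methods, PCA, Nyström method, confidence bound, bias correction, query complexity

## 1. Introduction

Kernel PCA finds the directions of largest variance of a dataset after mapping it into a Hilbert space (Schölkopf et al., 1998). It needs the whole kernel matrix $K$, which is out of reach for large $n$. The usual remedy is the Nyström method, which reads only $m$ columns (Williams and Seeger, 2001).

Hallgren (2021) worked this method out for centred kernel PCA and studied its *loss*, meaning the excess of its reconstruction error over that of the full method. That paper closes by asking for a theory that trades accuracy against computation directly, without committing to a randomly chosen subspace.

We give such a theory, with kernel evaluations as the resource. Table 1 shows the answer for a fixed PCA dimension $d$ and a fixed positive eigengap. Every row is attained in $O(nm^2)$ time.

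**Table 1.** Worst-case order of the error relative to full kernel PCA

| Method | Principal values | Loss |
|---|---|---|
| Nyström, with the best choice of $m$ columns | $m^{-1}$ | $m^{-1}$ |
| Best algorithm that reads $m$ columns | $m^{-3/2}$ | $m^{-3}$ |
| Best algorithm that reads $nm$ entries | $m^{-1}n^{-1/2}$ | $m^{-2}n^{-1}$ |

The second row says that the Nyström method does not use all the information in its own input. To recover the rest, split the columns into three batches. The first gives a Nyström approximation $\widetilde K$, with unknown residual $E=(K-\widetilde K)/n$. The other two give diagonal sampling matrices $W_2,W_3$ with mean $I$. The matrix

$$\hat E=W_2E+EW_3-W_2EW_3$$

can be computed from the sampled columns, and its error factorizes:

$$D:=E-\hat E=(I-W_2)\,E\,(I-W_3).\tag{1}$$

The operator norm of $D$ can be very large. In the directions that matter for PCA, however, each of the three factors contributes $m^{-1/2}$. One perturbation step from the Nyström solution then gives principal values $\check\lambda_j$ and a subspace $\check V_d$ with

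$$\max_{j\le d}|\check\lambda_j-\lambda_j|\lesssim\varepsilon,\qquad \text{loss of }\check V_d\lesssim d\min\Big\{\varepsilon,\frac{\varepsilon^2}{\lambda_d-\lambda_{d+1}}\Big\},\qquad \varepsilon=\frac{1}{\sqrt{\lambda_d}}\Big(\frac{B\log m}{m}\Big)^{3/2}.$$

Here $\lambda_j$ are the principal values of full kernel PCA, $B$ bounds the kernel, and $\lambda_d$ must exceed a constant multiple of $B\log m/m$.

The contributions are:

1. A debiased Nyström kernel PCA with the same input and time complexity as the original.
2. A finite-sample confidence bound for it, which needs no eigengap for the principal values.
3. Matching lower bounds for all algorithms that choose columns adaptively.
4. The optimal rates under polynomial eigenvalue decay.
5. An algorithm and a matching lower bound for freely placed kernel evaluations.

Sections 2 and 3 cover previous work and background. Section 4 presents the method, Section 5 a special case, and Section 6 the bounds for columns. Section 7 treats arbitrary evaluations, Section 8 gives a statistical application, and Section 9 concludes. The proofs are collected in the appendix.

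**Notation.** We write $\|\cdot\|$ for the operator or Hilbert space norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The $j$th largest eigenvalue of $X$ is $\lambda_j(X)$. The orthogonal projection onto $V$ is $P_V$, and $e_i$ is the $i$th basis vector of $\mathbb R^n$. Nyström quantities carry a tilde and debiased quantities a check. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

## 2. Previous work

Sterge et al. (2020) and Sterge and Sriperumbudur (2021) give conditions under which the true reconstruction error of Nyström kernel PCA has the same order as that of the full method. Hallgren (2021, Theorem 3) proposes a confidence bound for the empirical loss. We do not use that bound. As stated, it can tend to zero when $n$ grows with $m$ fixed, although the loss generally does not. The summands in its concentration step all contain the subset covariance, and they are not centred conditionally on it.

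For a fixed matrix, random columns give an expected loss of order $Bd/m$ (Frieze et al., 2004). This order cannot be improved within the span of $m$ data points (Deshpande and Vempala, 2006). Better sampling schemes adapt to the spectrum but stay within that span (Musco and Musco, 2017; Chen et al., 2025). The low-rank approximation of Bakshi et al. (2020) likewise has relative error about $d/m$ after reading $nm$ entries.

Eigenvalue approximation from sampled entries was studied by Bhattacharjee et al. (2024). For bounded positive semidefinite $K$, Swartworth and Woodruff (2024) approximate the top eigenvector of $K/n$ to error $\epsilon$ from $O(1/\epsilon)$ columns. They also approximate all eigenvalues from about $\epsilon^{-3}$ entries, and Bhattacharjee et al. (2026) obtain this count without adaptivity. Those results need no assumption on the spectrum. For leading eigenvalues of constant size, we reduce the first count to $\epsilon^{-2/3}$. With a constant gap, and $\epsilon$ somewhat below $n^{-1/2}$, we reduce the second to $\sqrt n/\epsilon$. Shah et al. (2025) obtain faster algorithms from the geometry of particular kernels, which lies outside our model.

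Several ingredients come from elsewhere:

- Approximating a main part and sampling the remainder goes back to Bakhvalov (1959), as do lower bounds by hidden signs. Meyer et al. (2021) use the first idea for traces.
- The form of (1) appears with deterministic projections in Kulkarni (2003), who builds on the iterated Galerkin method of Sloan (1976).
- Using independent samples for the two factors resembles double cross-fitting (Newey and Robins, 2018).
- Section 7 combines entry sampling (Achlioptas et al., 2002) with a noisy power method (Hardt and Price, 2014). Its lower bound uses hidden clusters, as in Fernandez et al. (2019).

To our knowledge, the last two rows of Table 1 are new, both as upper and as lower bounds.

## 3. Background

The data are fixed vectors $z_1,\dots,z_n$ in a Hilbert space $\mathcal H$, which we may take to be finite-dimensional. Their kernel matrix has entries $K_{ij}=\langle z_i,z_j\rangle$, with $K_{ii}\le B$. Let $\bar z$ be their mean and let $H=I-\frac1n\mathbf 1\mathbf 1^T$. Define $\Phi:\mathbb R^n\to\mathcal H$ by $\Phi e_i=(z_i-\bar z)/\sqrt n$, and put

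$$C=\Phi\Phi^*,\qquad T=\Phi^*\Phi=HKH/n .$$

The principal values $\lambda_1\ge\lambda_2\ge\cdots$ and principal components $\phi_j$ are the eigenpairs of $C$. We assume $\lambda_d>0$. Write $\hat V_d=\mathrm{span}\{\phi_1,\dots,\phi_d\}$ and $g_d=\lambda_d-\lambda_{d+1}$.

The reconstruction error of a subspace $V$ is $R_n(V)=\mathrm{Tr}\,C-\mathrm{Tr}(P_VC)$. For $\dim V\le d$, its loss is $\mathcal L(V)=R_n(V)-R_n(\hat V_d)$. Since

$$\sum_{j\le d}\lambda_j\phi_j\phi_j^*\preceq C\preceq\lambda_{d+1}I+\sum_{j\le d}(\lambda_j-\lambda_{d+1})\phi_j\phi_j^*,$$

we have

$$g_d\sum_{j\le d}\mathrm{dist}(\phi_j,V)^2\le\mathcal L(V)\le\lambda_1\sum_{j\le d}\mathrm{dist}(\phi_j,V)^2.\tag{2}$$

When $\dim V=d$, the sum in (2) equals $\frac12\|P_V-P_{\hat V_d}\|_F^2$.

For an index set $S$, let $P$ project onto $\mathrm{span}\{z_i:i\in S\}$ and let $Q=I-P$. The Nyström matrix $\widetilde K=K_{nS}K_{SS}^+K_{Sn}$ is the Gram matrix of the vectors $Pz_i$. The residual $E=(K-\widetilde K)/n$ is the Gram matrix of the vectors $Qz_i/\sqrt n$. Thus

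$$T=\widetilde T+HEH,\qquad \widetilde T:=H\widetilde KH/n=\Phi^*P\Phi .$$

Nyström kernel PCA returns the leading eigenspace $\widetilde V_d$ of $PCP$. Its principal values $\widetilde\lambda_j\le\lambda_j$ are the eigenvalues of $\widetilde T$.

A *column algorithm* is given the diagonal of $K$ and reads at most $m$ columns. An *entry algorithm* is given the diagonal and reads at most $nm$ entries. Both may be randomized and adaptive, and may compute without limit. They return a subspace by listing the coefficients of $d$ linear combinations of the $z_i$ that span it.

We write $\mathcal K(\lambda,g)$ for the $n\times n$ kernel matrices with $K_{ii}\le1$, $\lambda_d\ge\lambda$ and $g_d\ge g$.

## 4. Debiased Nyström kernel PCA

The method may start from a *pilot* set $S_0$ of columns, chosen in any way, and it uses sampling probabilities $p_i>0$. The *plain* version has no pilot and $p_i=1/n$.

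**Step 1.** Draw three independent batches $S_1,S_2,S_3$, each of $s$ independent indices from $p$, so that $m=|S_0|+3s$. Form $\widetilde T$ from $S=S_0\cup S_1$ and set $\tau=\widetilde\lambda_d/2$. Let the columns of $U$ be orthonormal eigenvectors for all eigenvalues of $\widetilde T$ that are at least $\tau$. Let $\widetilde\Lambda$ be the diagonal matrix of those eigenvalues, and put $\Pi=I-UU^T$.

**Step 2.** For $k=2,3$ set $W_k=\frac1s\sum_{i\in S_k}e_ie_i^T/p_i$, and define $\hat E$ and $D$ as in (1). The debiased principal values $\check\lambda_1\ge\dots\ge\check\lambda_d$ are the leading eigenvalues of

$$M=\widetilde\Lambda+\tfrac12U^T(\hat E+\hat E^T)U .$$

Let $y_j$ be corresponding orthonormal eigenvectors, and let $\psi_j=Uy_j$.

**Step 3.** The debiased principal components are

$$\check\phi_j=\check\lambda_j^{-1/2}\Phi\check\psi_j,\qquad \check\psi_j=\psi_j+(\check\lambda_jI-\Pi\widetilde T)^{-1}\Pi H\hat E\psi_j ,$$

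and $\check V_d$ is their span. If $\widetilde\lambda_d=0$ or $\check\lambda_d\le\tau$, return the Nyström solution instead.

Because $E$ is symmetric, $\hat E$ involves only the columns of $E$ indexed by $S_2\cup S_3$. Each of these costs $O(nm)$ operations to obtain from the corresponding column of $K$. The matrix $\widetilde T$ has rank at most $m$ and can be diagonalized in factored form. The total time is therefore $O(nm^2)$ for $m\le n$.

The accuracy depends on $D$ only through the map

$$A=(C+\lambda_dI)^{-1/2}\Phi .$$

**Theorem 1 (Debiased Nyström kernel PCA).** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\|E\|\le\kappa$, $\|ADA^*\|\le\eta$ and $\kappa+\eta\le c_0\lambda_d$. Then $\dim\check V_d=d$ and, with $\varepsilon=\eta+\kappa^2/\lambda_d$,*

$$\max_{j\le d}|\check\lambda_j-\lambda_j|\lesssim\varepsilon,\qquad \mathcal L(\check V_d)\lesssim d\min\{\varepsilon,\varepsilon^2/g_d\}.\tag{3}$$

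When $g_d=0$, the minimum is $\varepsilon$.

As in full kernel PCA, each $\check\phi_j$ is a combination of all $n$ data points. The next result, a version of the example of Deshpande and Vempala (2006), shows that any improvement must leave the span of the subset.

**Proposition 1.** *Let $1/m\le\lambda\le1/(40d)$ and $n\ge10^7m$. There is a matrix in $\mathcal K(\lambda,\lambda)$ for which every Nyström subset of size $m$ has $\lambda_d-\widetilde\lambda_d\gtrsim1/m$ and $\mathcal L(\widetilde V_d)\gtrsim d/m$.*

## 5. Prelude: A special case

The exponent $3/2$ already appears for a single quadratic form. Every reconstruction error involves the total variance, which equals

$$\mathrm{Tr}\,C=\tfrac1n\mathrm{Tr}\,K-\tfrac1nu^T\widetilde Ku-u^TEu,\qquad u=\mathbf 1/\sqrt n .$$

The last term depends on all of $K$. We estimate it by $u^T\hat Eu$.

**Proposition 2.** *In the plain version, this estimate of the total variance is unbiased and has root mean square error at most $Bs^{-3/2}$.*

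The first batch brings $\|E\|_F$ down to $Bs^{-1/2}$. Each of the other two batches then reduces the error by a further factor $s^{-1/2}$.

## 6. Accuracy of debiased Nyström kernel PCA

Let $E_0$ be the residual of the pilot, with $E_0=K/n$ if there is none. Let $\rho,N>0$ satisfy

$$(E_0)_{ii}\le\rho\,p_i\quad\text{and}\quad\|Ae_i\|^2\le Np_i\quad\text{for all }i,\qquad \rho\le N\lambda_d.\tag{4}$$

The numbers $\|Ae_i\|^2$ are ridge leverage scores, so $N$ plays the role of an effective dimension. In the plain version we may take $\rho=B$ and $N=4B/\lambda_d$.

**Theorem 2 (Confidence bound).** *There is an absolute constant $c_1$ with the following property. Let $\delta>0$ and $L=\delta+\log(48s^2)$, and suppose that $s\ge c_1NL$. Then with probability at least $1-2e^{-\delta}$, the bounds (3) hold with*

$$\varepsilon=\frac{\rho}{s^{3/2}}\min\big\{\sqrt N\,L^{3/2},\ e^{\delta/2}N\big\}.$$

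In the plain version this gives $\varepsilon\le2(BL/s)^{3/2}/\sqrt{\lambda_d}$. A relative error $\epsilon$ in $\lambda_d$ therefore takes about $(B/\lambda_d)\,\epsilon^{-2/3}$ columns, compared with $(B/\lambda_d)\,\epsilon^{-1}$ for the Nyström method.

Since $\widetilde\lambda_d\le\lambda_d$, we may use the observed $\widetilde\lambda_d$ both in this bound and in the condition on $s$. The Nyström loss $\mathcal L(\widetilde V_d)=\sum_{j\le d}(\lambda_j-\widetilde\lambda_j)$ then lies within $O(d\varepsilon)$ of the computable number $\sum_{j\le d}(\check\lambda_j-\widetilde\lambda_j)$.

Up to the logarithm, the dependence on every parameter is optimal.

**Theorem 3 (Lower bound).** *Let $1/m\le\lambda\le1/(40d)$, $0\le g\le\lambda$ and $n\ge10^7m$. Put $\varepsilon_*=m^{-3/2}\lambda^{-1/2}$.*

*(a) For every column algorithm there is a matrix in $\mathcal K(\lambda,0)$ on which, with probability at least $0.4$, its estimate of $\lambda_d$ has error $\gtrsim\varepsilon_*$.*

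*(b) For every column algorithm there is a matrix in $\mathcal K(\lambda,g)$ on which, with probability at least $0.4$, its subspace has loss $\gtrsim d\min\{\varepsilon_*,\varepsilon_*^2/g\}$.*

### Proof outline

1. The first batch makes $\|E\|\le\kappa$ with $\kappa\asymp\rho L/s$.
2. By (1), $ADA^*$ is a product of two independent centred averages, each of norm $O(\sqrt\kappa)$. Multiplying these norms would only recover the Nyström rate. We show that one factor is much smaller on almost every residual vector, which gains a further factor $\sqrt{NL/s}$.
3. Theorem 1 converts this into (3). Its proof measures the correction in feature space, where the large entries of $W_2$ do no harm.
4. For Theorem 3 we hide independent signs in $K$, so that a column reveals at most one of them. The principal values and components depend on averages of these signs.

### 6.1. A corollary

The gain persists when the eigenvalues decay quickly. For $\alpha\ge1$, let $\mathcal K_\alpha$ consist of the $K\in\mathcal K(\lambda,g)$ with $\lambda_j(K/n)\le j^{-\alpha}$ for all $j$. In particular, $\mathcal K_1=\mathcal K(\lambda,g)$.

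**Corollary 1.** *Fix $d$, $\alpha\ge1$ and $0<g\le\lambda\le(2d)^{-\alpha}/20$, and let constants depend on them. Let $m$ and $n/m$ be sufficiently large. The smallest errors that a column algorithm can guarantee on $\mathcal K_\alpha$ with probability $0.9$ are of order*

$$m^{-\alpha-1/2}\ \text{ for the principal values},\qquad m^{-2\alpha-1}\ \text{ for the loss}.$$

*Both are attained in $O(nm^2)$ time. For the Nyström method with any choice of subset, both worst-case errors are $\gtrsim m^{-\alpha}$.*

## 7. Kernel PCA with arbitrary kernel evaluations

Now suppose that single entries may be read, and let $K\in\mathcal K(\lambda,g)$ with $g>0$. Scattered entries estimate the residual more accurately than columns do. One perturbation step is then no longer enough, so we iterate.

Form $\widetilde T$ from $\lfloor m/2\rfloor$ independent uniform columns. In this section $U$ holds only its $d$ leading eigenvectors. Set $J=\lceil(4/g)\log n\rceil$ and $\Psi_0=U$. For $k=1,\dots,J$, draw

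$$t_k=\Big\lfloor\frac{nm}{4(J-k+1)^2}\Big\rfloor$$

fresh independent uniform pairs $(i,j)$. Summing over these pairs, put

$$\hat E_k=\frac{n^2}{t_k}\sum_{(i,j)}E_{ij}e_ie_j^T,\qquad \hat T_k=\widetilde T+H\hat E_kH,$$

$$M_k=U^T\hat T_k\Psi_{k-1},\qquad\Psi_k=\hat T_k\Psi_{k-1}M_k^{-1}.$$

Return the range $\check V_d$ of $\Phi\Psi_J$, and the sorted real parts $\check\lambda_j$ of the eigenvalues of $M_J$. If some $M_k$ is singular, return the Nyström solution.

**Theorem 4 (Arbitrary evaluations).** *Fix $d$ and $0<g\le\lambda\le1/(40d)$, and let constants depend on them. Let $n$ be sufficiently large and $\log^3n\le m\le10^{-5}n$.*

*(a) The method reads at most $nm$ entries and takes $O(nm^2)$ time. For every $K\in\mathcal K(\lambda,g)$, with probability at least $0.9$,*

$$\max_{j\le d}|\check\lambda_j-\lambda_j|\lesssim\frac1{m\sqrt n},\qquad\mathcal L(\check V_d)\lesssim\frac1{m^2n}.$$

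*Any fixed probability below one may replace $0.9$.*

*(b) For every entry algorithm, each of the two reverse inequalities holds with probability at least $0.8$ on some $K\in\mathcal K(\lambda,g)$.*

In this range, principal values with error $\epsilon$ thus take $\Theta(\sqrt n/\epsilon)$ kernel evaluations. A loss $\epsilon$ takes $\Theta(\sqrt{n/\epsilon})$.

## 8. Application: Asymptotic equivalence with full kernel PCA

For random data, full kernel PCA fluctuates on the scale $n^{-1/2}$ (Dauxois et al., 1982). A method whose error is of smaller order inherits its limiting distributions.

**Corollary 2.** *Let the $z_i$ be independent and identically distributed with $\|z_i\|\le1$. Suppose that their centred covariance operator has a gap after its $d$th eigenvalue. Use either the plain version of Section 4 with $m/n^{1/3}\to\infty$, or the method of Section 7 with $m=\lceil\log^3n\rceil$ and a sufficiently small fixed $g$. Then*

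$$\sqrt n\,\max_{j\le d}|\check\lambda_j-\lambda_j|\to0\qquad\text{and}\qquad\sqrt n\,\|P_{\check V_d}-P_{\hat V_d}\|_F\to0$$

*in probability.*

The second option takes $O(n\log^6n)$ time. By comparison, on the datasets of Proposition 1 the Nyström subspace stays at distance $\gtrsim m^{-1/2}$ from $\hat V_d$.

## 9. Conclusion

The Nyström method is polynomially less accurate for kernel PCA than its own columns allow. A correction with the same time complexity reaches the limit set by those columns. Spreading the kernel evaluations over the matrix reaches the limit set by their number.

The optimality statements concern the worst case over a class of matrices. We have not optimized constants or run experiments. Evaluating a debiased component at a new point takes $n$ kernel evaluations, as it does for full kernel PCA. Two questions remain open: the logarithmic factor between Theorems 2 and 3 when $\lambda_d$ is small, and the dependence on $d$, $\lambda$ and $g$ in Theorem 4.

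## Appendix A. Proofs

We use the Weyl, Cauchy interlacing, Bauer–Fike and Davis–Kahan theorems in their standard forms (Stewart and Sun, 1990). We begin with three lemmas of a familiar kind.

**Lemma 1.** *Let $X$ be self-adjoint, with diagonal blocks $X_1,X_2$ and off-diagonal block $Y$. If $\lambda_d(X_1)-\lambda_1(X_2)\ge\gamma>0$, then $0\le\lambda_j(X)-\lambda_j(X_1)\le\|Y\|^2/\gamma$ for $j\le d$.*

*Proof.* The lower bound is interlacing. The upper bound follows from $X\preceq(X_1+\|Y\|^2\gamma^{-1}I)\oplus(X_2+\gamma I)$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_s$ be independent copies of a random matrix $Y$ of rank at most one. Suppose that $\|Y\|\le R$, $\|\mathbb EYY^*\|\le v$ and $\|\mathbb EY^*Y\|\le v$. For $L\ge1$, except with probability $12se^{-L}$,*

$$\Big\|\frac1s\sum_iY_i-\mathbb EY\Big\|\le2\sqrt{vL/s}+4RL/s .$$

*Proof.* We use Tropp (2015, Theorem 7.3.1). Let $Z$ be a sum of independent centred matrices of norm at most $R'$. Let $V_1\succeq\mathbb EZZ^*$ and $V_2\succeq\mathbb EZ^*Z$, and put $w=\max\{\|V_1\|,\|V_2\|\}$. That theorem states that, for $t\ge\sqrt w+R'/3$,

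$$\mathbb P(\|Z\|\ge t)\le4\,\frac{\mathrm{Tr}\,V_1+\mathrm{Tr}\,V_2}{w}\exp\Big(\frac{-t^2/2}{w+R't/3}\Big).$$

Take $Z=\sum_i(Y_i-\mathbb EY)$ and $R'=2R$. Take $V_1=s\,\mathbb EYY^*+R^2ee^*$ for a unit vector $e$, and $V_2=s\,\mathbb EY^*Y$. Then $R^2\le w\le sv+R^2$. The traces sum to at most $3sR^2$, because $\|Y\|_F=\|Y\|$. Finally, $t=2\sqrt{svL}+4RL$ exceeds $\sqrt{2wL}+\frac23R'L$, so the exponential is at most $e^{-L}$. ∎

**Lemma 3.** *Suppose that $(E_0)_{ii}\le\rho p_i$ for all $i$. Then $\mathbb E\|E\|_F^2\le\rho^2/s$. For $L\ge1$, also $\|E\|\le36\rho L/s$ except with probability $12se^{-L}$.*

*Proof.* Let $E_k$ be the residual after $k$ draws of $S_1$. Adding the index $i$ subtracts $E_ke_ie_i^TE_k/(E_k)_{ii}$, where $0/0=0$. The conditional expected decrease of the trace is therefore

$$\sum_ip_i\frac{\|E_ke_i\|^2}{(E_k)_{ii}}\ge\frac{\|E_k\|_F^2}{\rho}.\tag{5}$$

Sum over $k<s$, and use $\mathrm{Tr}\,E_0\le\rho$ and $0\preceq E\preceq E_k$. This proves the first claim.

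The second follows the argument of Rudi et al. (2015). Let $Q_0$ project away from the span of the pilot. Put $b_i=Q_0z_i/\sqrt{np_i}$, so that $\|b_i\|^2\le\rho$. Let $\Sigma=\sum_ip_ib_ib_i^*$, and let $\hat\Sigma$ be the average of $b_ib_i^*$ over $S_1$.

Set $\kappa=36\rho L/s$. Apply Lemma 2 to $(\Sigma+\kappa I)^{-1/2}b_ib_i^*(\Sigma+\kappa I)^{-1/2}$, with $R=v=\rho/\kappa$. It gives $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\kappa I)$. Since $Q\hat\Sigma Q=0$, we obtain $\|E\|=\|Q\Sigma Q\|\le\kappa$. ∎

**Proof of Proposition 2.** Independence gives $\mathbb E[D\mid E]=0$. For fixed matrices $F$ and $X$, bounding a variance by a second moment gives

$$\mathbb E\|F(I-W_k)X\|_F^2\le\frac1s\sum_i\frac{\|Fe_i\|^2\,\|e_i^TX\|^2}{p_i}.$$

Apply this once for each of the two batches, and then use Lemma 3. If $\|Fe_i\|^2\le Np_i$ for all $i$, the result is

$$\mathbb E\|FDF^*\|_F^2\le\frac{N^2}{s^2}\,\mathbb E\|E\|_F^2\le\frac{N^2\rho^2}{s^3}.\tag{6}$$

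Take $F=u^T$, $N=1$ and $\rho=B$. ∎

**Proof of Theorem 1.** Write $\lambda=\lambda_d$, and take $c_0$ as small as needed. Since $\Phi H=\Phi$ and $HU=U$, we may replace $E,\hat E,D$ by $HEH,H\hat EH,HDH$ in this proof. Then $T=\widetilde T+E$, $E=\Phi^*Q\Phi$ and $\|Q\Phi\|^2\le\kappa$. Weyl's inequality gives $(\lambda-\kappa)/2\le\tau\le\lambda/2$, so

$$\|\Phi\Pi\|^2=\|\Pi T\Pi\|\le\tau+\kappa\le\lambda.\tag{7}$$

The columns of $\Omega=P\Phi U\widetilde\Lambda^{-1/2}$ are orthonormal eigenvectors of $PCP$ for its eigenvalues of size at least $\tau$. We have

$$U=\Phi^*\Omega\widetilde\Lambda^{-1/2}=A^*\Theta,\qquad\Theta=(C+\lambda I)^{1/2}\Omega\widetilde\Lambda^{-1/2}.\tag{8}$$

Since $\Theta^*\Theta=I+\lambda\widetilde\Lambda^{-1}\preceq4I$,

$$\|ADU\|\le2\eta,\qquad\|U^TDU\|\le4\eta.\tag{9}$$

*Principal values.* The matrix $U^TTU-M$ is the symmetric part of $U^TDU$, so its norm is at most $4\eta$. Also $\|\Pi TU\|=\|\Pi EU\|\le\kappa$ and $\lambda_d(U^TTU)\ge2\tau$. By (7), Lemma 1 applies to $T$ with $\gamma=\tau-\kappa\ge\lambda/3$. Hence

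$$|\check\lambda_j-\lambda_j|\le4\eta+3\kappa^2/\lambda\le4\varepsilon\qquad(j\le d).$$

In particular, $\check\lambda_d-\tau\ge\lambda/4$.

*The correction.* Let $Y$, $\Psi=UY$ and $\check\Psi$ have columns $y_j$, $\psi_j$ and $\check\psi_j$, and let $\check\Lambda=\mathrm{diag}(\check\lambda_j)$. For an $n\times d$ matrix $X$, define

$$\mathcal G(X)=\sum_{l\ge0}\widetilde T^l\,\Pi X\check\Lambda^{-l-1}.$$

Then $\check\Psi=\Psi+\mathcal G(E\Psi)-\mathcal G(D\Psi)$, and

$$T\mathcal G(X)-\mathcal G(X)\check\Lambda=E\,\mathcal G(X)-\Pi X.\tag{10}$$

Summing the geometric series gives $\|\mathcal G(E\Psi)\|\le4\kappa/\lambda$. For the other term we claim that

$$\|\Phi\widetilde T^l\Pi D\Psi\|\lesssim\tau^l\sqrt\lambda\,\eta\qquad(l\ge0).\tag{11}$$

Let $P_-=P-\Omega\Omega^*$. Then $P\Phi\Pi=P_-\Phi$ and $\|P_-CP_-\|\le\tau$. Using $\Phi=(C+\lambda I)^{1/2}A$ and (9), we find

$$\|\widetilde T^{1/2}\Pi D\Psi\|=\|P\Phi\Pi D\Psi\|\le2\eta\sqrt{\tau+\lambda},$$

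$$\|Q\Phi\Pi D\Psi\|\le\|Q\Phi D\Psi\|+\|Q\Phi\|\,\|U^TD\Psi\|\le2\eta\sqrt{\kappa+\lambda}+4\eta\sqrt\kappa .$$

Together these give (11) for $l=0$. For $l\ge1$, the left side of (11) is at most $\|\Phi\Pi\|\,\tau^{l-1/2}\|\widetilde T^{1/2}\Pi D\Psi\|$, which proves the claim. Summing over $l$ yields $\|\Phi\,\mathcal G(D\Psi)\|\lesssim\eta/\sqrt\lambda$.

*An almost invariant subspace.* Put $F=\Phi\check\Psi$, whose range is $\check V_d$. The preceding bounds and (7) give $\|F-\Phi\Psi\|\lesssim(\kappa+\eta)/\sqrt\lambda$. Also $\Psi^TT\Psi\succeq(\check\lambda_d-4\eta)I$. Thus $F$ has rank $d$, and its pseudoinverse satisfies $\|F^+\|\le2/\sqrt\lambda$.

We have $T\Psi-\Psi\check\Lambda=U(U^TTU-M)Y+\Pi E\Psi$. Adding (10) for $X=(E-D)\Psi$ and applying $\Phi$ gives

$$CF-F\check\Lambda=\Phi X_1+\Phi\Pi D\Psi,\qquad X_1=U(U^TTU-M)Y+E\,\mathcal G(E\Psi)-E\,\mathcal G(D\Psi).$$

Here $\|X_1\|\lesssim\varepsilon$, because $\|E\,\mathcal G(D\Psi)\|\le\|Q\Phi\|\,\|\Phi\,\mathcal G(D\Psi)\|\lesssim\eta$.

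Next write $\Phi=F\Psi^T+\Phi_1$, where

$$\Phi_1=\Phi\Pi+\Phi(UU^T-\Psi\Psi^T)-(F-\Phi\Psi)\Psi^T.$$

The middle term has squared norm at most $\check\lambda_d+4\eta$, since $M\preceq\check\lambda_dI$ on the orthogonal complement of the columns of $Y$. Hence $\|\Phi_1\|\lesssim\sqrt\lambda$. With (11), we obtain

$$CF=F(\check\Lambda+\Psi^TX_1)+X_2,\qquad\|X_2\|\lesssim\sqrt\lambda\,\varepsilon .$$

Writing $\check P=FF^+$, we conclude that

$$\|F^+CF-\check\Lambda\|\lesssim\varepsilon,\qquad\|(I-\check P)C\check P\|\lesssim\varepsilon.\tag{12}$$

*The loss.* The matrix $F^+CF$ represents the compression of $C$ to $\check V_d$. Taking its trace gives $\mathcal L(\check V_d)\lesssim d\varepsilon$. This proves (3) unless $g_d$ exceeds a large constant times $\varepsilon$, which we now assume.

By (12) and Bauer–Fike, all $d$ eigenvalues of the compression are at least $\lambda_d-O(\varepsilon)$. Delete the off-diagonal blocks of $C$ relative to $\check V_d\oplus\check V_d^\perp$. By (12) and Weyl, the $(d+1)$th eigenvalue of the result is at most $\lambda_{d+1}+O(\varepsilon)$. So the block on $\check V_d^\perp$ has norm at most $\lambda_{d+1}+O(\varepsilon)$. Lemma 1 with $\gamma=g_d/2$, summed over $j\le d$, gives $\mathcal L(\check V_d)\lesssim d\varepsilon^2/g_d$. ∎

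**Proof of Theorem 2.** Put $\kappa=36\rho L/s$, $\theta=NL/s\le1$ and $\beta=12se^{-L}$. Condition on a first batch with $\|E\|\le\kappa$. By Lemma 3, this fails with probability at most $\beta$.

Let $a_i=Ae_i/\sqrt{p_i}$ and $b_i=Qz_i/\sqrt{np_i}$. For an index drawn from $p$,

$$\|a\|^2\le N,\qquad\mathbb Eaa^*\preceq I,\qquad\|b\|^2\le\rho,\qquad\mathbb Ebb^*\preceq\kappa I .$$

By (1),

$$ADA^*=\Delta_2\Delta_3^*,\qquad\Delta_k=\frac1s\sum_{i\in S_k}a_ib_i^*-\mathbb Eab^* .$$

We apply Lemma 2 three times.

First take $Y=ab^*$, with $R^2=N\rho$ and $v=\max\{\rho,N\kappa\}$. Except with probability $\beta$, we have $\|\Delta_3\|\le6\sqrt\kappa$.

Second, fix an index $i$ and take $Y=a\langle b,b_i\rangle$, with $R=\sqrt N\rho$ and $v=N\kappa\rho$. Except with probability $\beta$,

$$\|\Delta_3b_i\|\le6\kappa\sqrt N.\tag{13}$$

The indices violating (13) therefore have expected $p$-mass at most $\beta$. By Markov's inequality, their mass is at most $1/s$ except with probability $s\beta$.

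Third, condition on a batch $S_3$ with both properties and take $Y=a(\Delta_3b)^*$. Then $\|Y\|^2\le R^2:=36N\kappa\rho$, and

$$\|\mathbb EY^*Y\|\le N\kappa\|\Delta_3\|^2\le36N\kappa^2.$$

Splitting according to whether (13) holds gives

$$\|\mathbb EYY^*\|=\big\|\mathbb E\,\|\Delta_3b\|^2aa^*\big\|\le36N\kappa^2+R^2/s\le72N\kappa^2 .$$

Except with probability $\beta$, Lemma 2 now gives $\|ADA^*\|\le41\kappa\sqrt\theta$.

The total failure probability so far is at most $(s+3)\beta\le e^{-\delta}$. By (6), we also have $\|ADA^*\|\le e^{\delta/2}N\rho s^{-3/2}$ except with probability $e^{-\delta}$. Let $\eta$ be the smaller of the two bounds.

By (4), $\kappa/\lambda_d\le36\theta$, so Theorem 1 applies when $c_1$ is large. The remaining term satisfies $\kappa^2/\lambda_d\le36\kappa\theta$. This is $\lesssim\kappa\sqrt\theta\asymp\rho\sqrt N(L/s)^{3/2}$. It is also $\lesssim N\rho L^2/s^2\lesssim e^{\delta/2}N\rho s^{-3/2}$. ∎

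For the lower bounds we build datasets as follows. Take a list of vectors $y$ and positive integers $k_y$ with $2\sum k_y\le n$. Include $k_y$ copies of each of $\pm\sqrt{n/(2k_y)}\,y$, and pad with zero vectors. The resulting dataset has mean zero and $C=\sum yy^*$.

We also use an elementary fact about the mean $\bar\sigma$ of $r$ uniform signs. Each of its values has probability at most $r^{-1/2}$, so

$$\mathbb P(|\bar\sigma|<x/\sqrt r)\le x+r^{-1/2}.\tag{14}$$

**Lemma 4 (Hidden signs).** *Let $q\ge d$ be an integer and let $r$ be a positive multiple of $10^6$. Suppose that*

$$q\lambda\le\tfrac1{20},\qquad4qr\le n,\qquad0<\kappa\le\min\Big\{\frac1{10qr},\frac\lambda{100}\Big\},\qquad0\le g\le\lambda .$$

*Put $\varepsilon_0=\kappa/\sqrt r$.*

*(a) If $(q-d+1)r\ge10^5m$, every column algorithm has error $\gtrsim\varepsilon_0$ for $\lambda_d$, with probability at least $0.4$, on some matrix in $\mathcal K(\lambda,0)$. If $q=d$, the matrix is in $\mathcal K(\lambda,\lambda)$.*

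*(b) If $d$ divides $q$ and $qr\ge10^6m$, every column algorithm has loss $\gtrsim d\min\{\varepsilon_0,\varepsilon_0^2/g\}$, with probability at least $0.4$, on some matrix in $\mathcal K(\lambda,g)$.*

*(c) If $q=d$ and $dr\ge2m$, there is a matrix in $\mathcal K(\lambda,\lambda)$ for which every Nyström subset of size $m$ has $\lambda_d-\widetilde\lambda_d\ge\kappa/2$ and $\mathcal L(\widetilde V_d)\ge d\kappa/2$.*

*In all three cases $K/n$ has norm at most $3\lambda$, rank at most $2qr$, and at most $2q$ eigenvalues above $2\kappa$.*

*Proof.* There are $q$ groups of $r$ cells. Cell $\ell$ in group $k$ has a sign $\sigma_\ell$ and contributes the two vectors

$$v_k+\sqrt\kappa f_\ell,\qquad v_k'+\sigma_\ell\sqrt\kappa f_\ell .$$

The $f_\ell$ are orthonormal. The vectors $v_k,v_k'$ lie in an orthogonal space $\mathcal T$ of dimension at most $2q$. They do not depend on the signs and have squared norm at most $2\lambda/r$. With $k_y=\lfloor n/(4qr)\rfloor$, we get $K_{ii}\le4qr(2\lambda/r+\kappa)\le1$.

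Only inner products between the two vectors of one cell involve its sign. Thus the diagonal reveals nothing, and a column reveals at most one sign. Relative to $\mathcal T\oplus\mathrm{span}\{f_\ell\}$,

$$C=\begin{pmatrix}C_0&G^*\\G&2\kappa I\end{pmatrix}.$$

In both constructions below, $\|C_0\|\le2\lambda$. The Gram matrices of the two orthogonal parts add, so $\|C\|\le2\lambda+2\kappa$. Together with interlacing, this proves the last sentence of the lemma. Write $\bar\sigma_k$ for the mean sign in group $k$.

*Part (a).* Take $v_k=v_k'=\sqrt{\lambda/r}\,u_k$ with orthonormal $u_k$. The groups then occupy orthogonal subspaces. The top eigenvalue of group $k$ is $\mu(\bar\sigma_k)$, where $\mu(x)$ is the larger root of

$$(\mu-2\lambda)(\mu-2\kappa)=2\lambda\kappa(1+x).$$

Its other eigenvalues are at most $2\kappa$. On $[-1,1]$ we have $2\lambda\le\mu\le2\lambda+2\kappa$ and $\mu'\ge\kappa/2$. Give all cells of the first $d-1$ groups the sign $+1$. Then $\lambda_d=\mu(\max_{k\ge d}\bar\sigma_k)$.

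Let $\nu_-$ be the uniform law on $r$ signs conditioned on $\bar\sigma\le0$. Let $\nu_+$ be the same law conditioned on $\bar\sigma\ge1/(10\sqrt r)$. By (14), both events have probability at least $1/e$, so both laws have relative entropy at most $1$ from the uniform law.

These laws are exchangeable, and relative entropy from a product measure is superadditive. Their first $r/1000$ coordinates therefore have relative entropy at most $10^{-3}$ from uniform. By Pinsker's inequality, these two marginals are within total variation $0.05$ of each other.

Under $\mathbb P_-$, draw the groups $k\ge d$ independently from $\nu_-$. In some such group the algorithm reveals at most $10^{-5}r$ signs on average. It therefore reveals more than $r/1000$ there with probability at most $0.01$. Under $\mathbb P_+$, draw this group from $\nu_+$ instead.

By exchangeability, the order in which the cells are read is irrelevant. The algorithm's outputs under $\mathbb P_\pm$ are thus within total variation $0.06$. But $\lambda_d\le\mu(0)$ under $\mathbb P_-$, while $\lambda_d\ge\mu(0)+\varepsilon_0/20$ under $\mathbb P_+$. Under one of the two laws, the error is at least $\varepsilon_0/40$ with probability at least $0.47$.

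*Part (c).* Use the same vectors, with all signs $+1$. Suppose that the subset meets $m_k$ cells of group $k$. Its span lies within the span of $\mathcal T$ and the corresponding $f_\ell$. The compression of $C$ to this larger space has leading eigenvalues

$$\mu(2m_k/r-1)\le\mu(1)-\kappa(1-m_k/r),\qquad k\le d.$$

The loss is therefore at least $\kappa(d-m/r)\ge d\kappa/2$. Since $\lambda_1=\dots=\lambda_d$, the bound for $\widetilde\lambda_d$ follows.

*Part (b): the spectrum.* Divide the groups into $d$ blocks of $h=q/d$ groups. Put $g'=\max\{g,\varepsilon_0\}\le\lambda$ and

$$a(\mu)=\frac{\mu(\mu-2\kappa)}{\mu-\kappa},\qquad a_0=a(\lambda+g'),\qquad a_1=a(\lambda).$$

Then $\lambda/2\le a_1<a_0\le2\lambda$ and $g'\le a_0-a_1\le2g'$. For group $k$ in block $j$, take

$$v_k=\sqrt{a_0/(hr)}\,w_j,\qquad v_k'=\sqrt{a_1/r}\,u_k,$$

with all $w_j$ and $u_k$ orthonormal. Let $\xi_j=h^{-1/2}\sum_k\bar\sigma_ku_k$, summing over the groups in block $j$.

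On this block,

$$C_0=\mathrm{diag}(a_0,a_1I_h),\qquad G^*G=\kappa C_0+\kappa\sqrt{a_0a_1}\,(w_j\xi_j^*+\xi_jw_j^*).$$

For $\mu>2\kappa$, the Schur complement of $\mu I-C$ on $\mathcal T$ is therefore a positive multiple of

$$a(\mu)I-C_0-\frac{\kappa\sqrt{a_0a_1}}{\mu-\kappa}\,(w_j\xi_j^*+\xi_jw_j^*).\tag{15}$$

At $\mu=\lambda+g'$, this matrix has a zero diagonal entry, so it is not positive definite. The top eigenvalue $\mu_j$ of the block is therefore at least $\lambda+g'$. At $\mu=\lambda$, its quadratic form vanishes on $w_j^\perp$, so it has at most one negative eigenvalue. The other eigenvalues of the block are therefore at most $\lambda$. Thus $K\in\mathcal K(\lambda,g')$ for every choice of signs.

Let $x$ be the part in $\mathcal T$ of the top unit eigenvector of block $j$. The remaining part is $Gx/(\mu_j-2\kappa)$, and $\|G\|^2\le4\kappa\lambda$, so $\|x\|^2\ge1/2$. At $\mu=\mu_j$, the matrix (15) is positive semidefinite with null vector $x$. After normalization, $x$ is therefore

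$$x_j=\cos\vartheta_j\,w_j+\sin\vartheta_j\,\frac{\xi_j}{\|\xi_j\|},\qquad0\le\vartheta_j<\frac\pi4,\qquad\tan2\vartheta_j\asymp\frac{\kappa\|\xi_j\|}{g'},\tag{16}$$

with $x_j=w_j$ if $\xi_j=0$. Let $X(\sigma)=\mathrm{span}\{x_1,\dots,x_d\}$.

The projection of the output subspace $V$ onto $\mathcal T$ depends only on the output coefficients. Extend it, by a fixed rule, to a $d$-dimensional subspace $V_0\subset\mathcal T$. By (2),

$$\mathcal L(V)\ge\frac{g'}2\sum_j\mathrm{dist}(x_j,V_0)^2=\frac{g'}4\|P_{X(\sigma)}-P_{V_0}\|_F^2.\tag{17}$$

*Part (b): the unrevealed signs.* Draw all signs uniformly, and obtain $\sigma'$ from $\sigma$ by flipping every unrevealed sign. For fixed internal randomness, this map is an involution and leaves the algorithm's run unchanged. So $\sigma'$ is also uniform and leads to the same $V_0$.

Let $O_k$ be the sum of the revealed signs in group $k$. Each newly revealed sign is uniform given the past, so $\mathbb E\sum_kO_k^2\le m$. Call group $k$ in block $j$ *good* if

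$$|\bar\sigma_k|\ge\frac1{100\sqrt r},\qquad|O_k|\le\frac{\sqrt r}{200},\qquad\|\xi_j\|^2\le\frac{100}r.$$

We have $\mathbb E\|\xi_j\|^2=1/r$. By (14) and Markov's inequality, the expected fraction of groups that are not good is at most $0.011+0.04+0.01$. With probability at least $0.87$, half or more of the groups are good.

For a good group, $\bar\sigma_k'=2O_k/r-\bar\sigma_k$ satisfies $\bar\sigma_k\bar\sigma_k'\le0$. Also $\kappa\|\xi_j\|/g'\le10$. Let $x_j'$ be the vector (16) for $\sigma'$. Then

$$|\langle x_j-x_j',u_k\rangle|\ge|\langle x_j,u_k\rangle|\gtrsim\frac{\varepsilon_0}{g'\sqrt h}.$$

Since $\langle x_j,x_j'\rangle\ge0$, on the event above we have

$$\|P_{X(\sigma)}-P_{X(\sigma')}\|_F^2\ge\sum_j\|x_j-x_j'\|^2\gtrsim d\,\varepsilon_0^2/g'^2 .$$

By (17) and the triangle inequality, the loss is then $\gtrsim d\varepsilon_0^2/g'$ for at least one of $\sigma$ and $\sigma'$. They have the same law, so this holds for $\sigma$ with probability at least $0.43$. ∎

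**Proof of Proposition 1 and Theorem 3.** Apply Lemma 4 with $r=10^6\lceil m/q\rceil$ and $\kappa=1/(10qr)$. For Proposition 1, take $q=d$ and use part (c). For Theorem 3, take $q=d\lfloor1/(20d\lambda)\rfloor$ and use parts (a) and (b).

In both cases $q\le m/20$, so $4qr\le n$, $\kappa\le\lambda/100$ and $\kappa\asymp1/m$. In the second case $q\ge2d$ and $q\asymp1/\lambda$, so $\varepsilon_0\asymp\varepsilon_*$. ∎

**Proof of Corollary 1.** For the lower bounds, use Lemma 4 with $q=d$, $r=10^6m$ and $\kappa=(2dr)^{-\alpha}/10$. Its last sentence shows that the matrices lie in $\mathcal K_\alpha$. We have $\kappa\asymp m^{-\alpha}$ and $\varepsilon_0\asymp m^{-\alpha-1/2}$.

For the upper bounds with $\alpha=1$, use Theorem 2 for the plain version.

For $\alpha>1$, choose a pilot of $s=\lfloor m/4\rfloor$ columns by randomly pivoted Cholesky (Chen et al., 2025). That is, draw each index with probability proportional to the diagonal of the current residual $E^{(k)}$. If the residual vanishes, the Nyström solution is exact and we stop. Let $t_k=\mathrm{Tr}\,E^{(k)}\le1$. By the left side of (5), its conditional expected decrease is $\|E^{(k)}\|_F^2/t_k$.

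Since $E^{(k)}\preceq K/n$, every integer $l\ge1$ satisfies

$$t_k\le\sqrt l\,\|E^{(k)}\|_F+l^{1-\alpha}/(\alpha-1).$$

Choose $l\asymp t_k^{-1/(\alpha-1)}$ so that the last term is at most $t_k/2$. The expected decrease is then $\gtrsim t_k^{\alpha/(\alpha-1)}$. By Jensen's inequality, $(\mathbb Et_k)^{-1/(\alpha-1)}$ grows by at least a positive constant at each step. Thus $\mathrm{Tr}\,E_0=t_s\lesssim s^{1-\alpha}$ with probability at least $0.95$.

Now take

$$p_i=\frac1{2n}+\frac{(E_0)_{ii}}{2\,\mathrm{Tr}\,E_0}.$$

Condition (4) holds with $\rho=2\,\mathrm{Tr}\,E_0$ and $N=8/\lambda$. Theorem 2 with $\delta=4$ gives (3) with $\varepsilon\lesssim m^{-\alpha-1/2}$. ∎

**Proof of Theorem 4(a).** We have $\sum_kt_k\le nm/2$. Each sampled entry of $E$ costs one kernel evaluation and $O(m)$ operations. Each of the $J\le m$ products with $\widetilde T$ costs $O(nm)$. This proves the claims about cost.

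By Lemma 3, with any prescribed probability below one,

$$\|E\|_F^2\lesssim1/m,\qquad\kappa:=\|E\|\lesssim(\log m)/m .$$

Condition on such columns. Put $\zeta=m^{-1/4}\ge\kappa$, $\Pi=I-UU^T$ and $D_k=T-\hat T_k$. We have $\|\Phi\|\le1$, $\|\Phi e_i\|^2\le4/n$ and $\|Ee_j\|^2\le\kappa E_{jj}\le\kappa/n$. The first identity in (8) gives $\|U^TX\|\lesssim\|\Phi X\|$ for every $X$.

For fixed $F$ and $X$, bounding a variance by a second moment gives

$$\mathbb E\|F(E-\hat E_k)X\|_F^2\le\frac{n^2}{t_k}\sum_{i,j}E_{ij}^2\,\|Fe_i\|^2\,\|e_j^TX\|^2.\tag{18}$$

*Stability.* By construction, $H\Psi_k=\Psi_k$ and $\Psi_k=U+Z_k$ with $U^TZ_k=0$. Writing $Y_k=(HEH-D_k)\Psi_{k-1}$, we have

$$M_k=\widetilde\Lambda+U^TY_k,\qquad Z_k=\Pi(\widetilde TZ_{k-1}+Y_k)M_k^{-1}.$$

Let $\mathcal E_k$ be the event that $\|D_l\Psi_{l-1}\|\le\zeta$ for all $l\le k$. Suppose that $\mathcal E_k$ holds and $\|\Psi_{k-1}\|\le2$. Then $\|Y_k\|\le3\zeta$, the matrix $M_k$ is invertible, and

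$$\|Z_k\|\le\frac{\lambda_{d+1}\|Z_{k-1}\|+3\zeta}{\lambda_d-4\zeta}\le(1-g/2)\|Z_{k-1}\|+O(\zeta).$$

By induction, $\|Z_k\|\lesssim\zeta$ and $\|\Psi_k\|\le2$ on $\mathcal E_k$.

On $\mathcal E_{k-1}$, inequality (18) with $F=I$ bounds the conditional mean of $\|D_k\Psi_{k-1}\|^2$ by $O(n\kappa/t_k)$. The event $\mathcal E_J$ therefore fails with probability

$$\lesssim\frac{J^3\kappa}{m\zeta^2}\lesssim\frac{\log m}{\sqrt m}\to0 .$$

Next let $\eta_k=\|\Phi D_k\Psi_{k-1}\|$. Apply (18) with $F=\Phi$, separately to $X=U$ and $X=Z_{k-1}$. The rows of $U$ have squared norm $O(1/n)$, so

$$\mathbb E[\eta_k^2\mathbf 1_{\mathcal E_{k-1}}]\lesssim\frac{\|E\|_F^2+\kappa\zeta^2}{t_k}\lesssim\frac{(J-k+1)^2}{m^2n}.\tag{19}$$

*Contraction in feature space.* By Davis–Kahan, the leading eigenspace of $T$ has a basis $\Psi_*=U+Z_*$ with $U^TZ_*=0$ and $\|Z_*\|\lesssim\zeta$. It satisfies $T\Psi_*=\Psi_*M_*$, where $M_*=U^TT\Psi_*=\widetilde\Lambda+O(\zeta)$.

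Put $X_k=\Psi_*-\Psi_k$. The map $I-\Psi_kU^T=\Pi-Z_kU^T$ annihilates $\hat T_k\Psi_{k-1}$ and sends $\Psi_*$ to $X_k$. Hence

$$X_kM_*=(\Pi-Z_kU^T)(TX_{k-1}+D_k\Psi_{k-1}).$$

Apply $\Phi$, and use $T=\Phi^*\Phi$ and $\|\Phi\Pi\Phi^*\|\le\lambda_{d+1}+\zeta$. On $\mathcal E_J$ we obtain

$$\|\Phi X_k\|\le(1-g/2)\|\Phi X_{k-1}\|+O(\eta_k).$$

Since $(1-g/2)^J\le n^{-2}$, inequality (19) and Markov's inequality give, with any prescribed probability below one,

$$\|\Phi X_J\|+\|\Phi X_{J-1}\|+\eta_J\lesssim\frac1{m\sqrt n}.\tag{20}$$

The columns of $\Phi\Psi_*$ span $\hat V_d$, and its smallest singular value is at least $\sqrt{\lambda_d}$. So (2) and (20) give the bound on the loss.

For the principal values, (20) also bounds $M_*-M_J=U^T(TX_{J-1}+D_J\Psi_{J-1})$. The matrix $M_*$ is similar to $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ through a matrix of condition number at most $2$. By Bauer–Fike and continuity, the eigenvalues of $M_J$ can be matched with the $\lambda_j$ to within $4d\|M_*-M_J\|$. Taking real parts and sorting does not increase the largest difference. ∎

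**Proof of Theorem 4(b).** Let $r=10^4m$, $n_0=\lfloor n/6\rfloor\ge r$ and $\beta=\lambda/100$. Take orthonormal vectors $w,u,u_1,\dots,u_{d-1},f_1,\dots,f_r$. For each $i\le n_0$, independently draw a uniform cell $\ell(i)\in\{1,\dots,r\}$ and a uniform sign $\sigma_i$. Use three kinds of vectors:

- *Anchors* $r^{-1/2}(\sqrt{2\lambda}\,w+\sqrt\beta f_\ell)$, one in each cell $\ell$, with $k_y=\lfloor n_0/r\rfloor$.
- *Hidden vectors* $\frac1{10}n_0^{-1/2}(\sqrt{2\lambda}\,w+\sigma_i\sqrt\beta f_{\ell(i)})$, with $k_y=1$.
- The vectors $\sqrt\beta(w+u)$ and $2\sqrt\lambda\,u_j$ for $j<d$, with $k_y=\lfloor n_0/d\rfloor$.

The diagonal of $K$ is fixed and is at most $28d\lambda\le1$.

Each $u_j$ is an eigenvector of $C$ with eigenvalue $4\lambda$. On their orthogonal complement, the trace is at most $2.06\lambda$ and $\langle w,Cw\rangle=2.03\lambda$. Thus $2.03\lambda\le\lambda_d\le2.06\lambda$ and $\lambda_{d+1}\le0.03\lambda$, so $K\in\mathcal K(\lambda,\lambda)$. The same bounds let us take $\langle\phi_d,w\rangle\ge0.9$.

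*Most signs stay hidden.* Call a query a *hit* if it involves two different vectors in the same cell. Every other query returns a value known in advance. We help the algorithm by *exposing* the cell and sign of a hidden vector once it has taken part in a hit, or in $r/2$ queries.

Consider an unexposed vector. Condition on the past and on the cells of all other vectors. Its own cell is then uniform among the more than $r/2$ cells not occupied by its earlier query partners. A new query involving it is therefore a hit with probability at most $2/r$.

Hits thus expose at most $4nm/r$ vectors in expectation. The second rule exposes at most $4nm/r$ more. The expected total is at most $0.006\,n_0$.

Call a hidden vector *free* if it is never exposed and its cell contains at most $50n_0/r$ hidden vectors. The cell of a given hidden vector contains at most $2n_0/r$ of them on average. So the second condition fails with probability at most $0.04$. By Markov's inequality, at least $n_0/2$ vectors are free with probability at least $0.9$.

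Condition on the whole run, on all cells, and on the signs of the vectors that are not free. The free signs are then independent and uniform, since changing them does not change the run.

*The free signs move the principal value.* For the cell $\ell$ of a free vector, and for every choice of signs,

$$\langle f_\ell,Cw\rangle=\sqrt{2\lambda\beta}\,\Big(\frac1r+\frac1{100n_0}\sum_{\ell(i)=\ell}\sigma_i\Big)\ge\frac{\sqrt{2\lambda\beta}}{2r}.$$

This is the only off-diagonal entry in row $f_\ell$ of $C$. The eigenvalue equation therefore gives $\langle\phi_d,f_\ell\rangle\gtrsim1/r$.

Changing a free sign in this cell from $-1$ to $+1$ adds

$$\frac{\sqrt{2\lambda\beta}}{50n_0}\,(wf_\ell^*+f_\ell w^*)$$

to $C$. Now $\lambda_d$ is the top eigenvalue on the complement of the $u_j$. Testing with the old eigenvector shows that it increases by at least a fixed $\Delta\asymp1/(nm)$.

Consider the free sign patterns for which $\lambda_d$ lies in a given open interval of length $k\Delta$. They contain no chain of $k+1$ members in the coordinatewise order. By Erdős (1945), the size of such a family is at most the sum of the $k$ largest binomial coefficients. Its probability is therefore at most $k/\sqrt{n_0/2}$.

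Take $k=\lfloor\sqrt{n_0/2}/10\rfloor$. With overall probability at least $0.81$, any estimate of $\lambda_d$ has error at least $k\Delta/2\gtrsim1/(m\sqrt n)$.

*An accurate subspace would reveal the principal value.* Row $u$ of the eigenvalue equation gives

$$\lambda_d=\beta\Big(1+\frac{\langle\phi_d,w\rangle}{\langle\phi_d,u\rangle}\Big).$$

In particular, $\langle\phi_d,u\rangle$ is bounded below by a positive constant.

The coordinates of the data along $w,u,u_1,\dots,u_{d-1}$ are known. From the output coefficients we can therefore compute a unit vector $\nu$, in the span of these $d+1$ directions, that is orthogonal to the output subspace $V$. By (2),

$$\sum_{j\le d}\langle\nu,\phi_j\rangle^2\le\mathcal L(V)/\lambda .$$

Thus $\nu$ is within $O(\sqrt{\mathcal L(V)})$ of a unit multiple of $\langle\phi_d,u\rangle w-\langle\phi_d,w\rangle u$. When the loss is below a small constant, $\beta(1-\langle\nu,u\rangle/\langle\nu,w\rangle)$ therefore estimates $\lambda_d$ with error $O(\sqrt{\mathcal L(V)})$. This estimate needs no further queries. The preceding bound gives $\mathcal L(V)\gtrsim1/(m^2n)$ with probability at least $0.8$. ∎

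**Proof of Corollary 2.** By the law of large numbers, $C$ converges almost surely in Hilbert–Schmidt norm to the population covariance. So eventually $K\in\mathcal K(g,g)$ for a fixed small $g>0$. Condition on the data, and apply (2) together with the second bound in Theorem 2, or with Theorem 4(a). Both errors are then $O_P(m^{-3/2})$ for the first method and $O_P(1/(m\sqrt n))$ for the second. ∎
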